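# Basis segmentation and small-set expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basis segmentation asks for the best least-squares fit to a sequence of $n$ vectors by $k$ constant pieces whose levels lie in a common $m$-dimensional subspace. Optimal segmentation followed by PCA is within a factor 2 of the optimum. We show that, with $k$ and $m$ part of the input, beating this factor is computationally equivalent to the small-set expansion problem for graphs. In particular, the Small-Set Expansion Hypothesis holds if and only if each ratio below 2 is NP-hard to attain even with some fixed positive fraction of extra segments. Hardness on both sides is under Turing reductions. The main step is a reduction from arbitrary sequences to graphs. We also show that basis segmentation has no polynomial-time approximation scheme unless P = NP. Finally, for every $\alpha>0$, some ratio below 2 is attainable in time $2^{O(n^\alpha)}$ times a polynomial, with any fixed positive fraction of extra segments.

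**Keywords:** segmentation, PCA, approximation algorithms, small-set expansion

## 1 Introduction

A multidimensional sequence can be simplified along either of its axes. Segmentation replaces the time points by a few intervals, and Principal Component Analysis (PCA) replaces the coordinates by a few directions. Each can be done optimally in polynomial time.

Bingham, Gionis, Haiminen, Hiisilä, Mannila and Terzi [7] introduced *basis segmentation*, the problem of doing both at once. They proved that segmenting first and then applying PCA, an algorithm they call Seg-PCA, is a 5-approximation. They left open whether the problem is NP-hard. Behind this lies a broader question: can joint optimization guarantee more than running the two optimal steps in turn?

**Example.** Take a long sequence that is zero except for two distant spikes, which are orthogonal unit vectors. Three segments can isolate only one spike, and one basis vector can point at only one. If both choices sacrifice the same spike, the error is about 1. If they sacrifice different spikes, it is about 2. With many spikes on overlapping sets of coordinates, making the choices agree becomes a graph partitioning problem. □

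A standard projection argument lowers the guarantee of Seg-PCA from 5 to 2. In this paper we determine what it takes to go below 2. One has to solve *small-set expansion*, the problem of detecting a small set of vertices that keeps almost all of its edges. Solving that problem is also enough, for every input sequence.

The Small-Set Expansion Hypothesis of Raghavendra and Steurer [15] is thus equivalent to a statement about the optimality of Seg-PCA. Theorem 3.1 gives two forms of this equivalence. With exactly $k$ segments, the size of the vertex set is part of the input. With a small fixed fraction of extra segments, the set has constant density, as in the hypothesis.

Two further results do not use the hypothesis. Basis segmentation is NP-hard to approximate within some constant, which answers the question of [7]. With a few extra segments, the factor 2 can be beaten in subexponential time, by a margin that does not depend on how small their fraction is.

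Section 2 reviews earlier work, and Section 3 defines the problems and states the equivalence. Section 4 reduces sequences to graphs, Section 5 gives the hardness results, and Section 6 concludes.

## 2 Related work

Optimal segmentation by dynamic programming is due to Bellman [4]. The argument for the factor 2 is the one used for the higher-order SVD by De Lathauwer et al. [9]. Fahrbach and Ghadiri [10] show that the analysis of that algorithm is tight, and ask whether another efficient algorithm does better. Cohen et al. [8] and Bhaskara et al. [6] give general tools for constrained low-rank approximation when the rank is small. Here the rank is unbounded.

The Small-Set Expansion Hypothesis implies the Unique Games Conjecture [15]. A proof of the latter has been announced [14]. We do not use it, and to our knowledge the hypothesis remains open.

Many hardness results follow from the hypothesis, see for example Manurangsi [13]. Closest to our Section 5 are the reductions of Hardt and Moitra [11] and Bhaskara and Kumar [5] to subspace fitting with outliers. From them we take the idea of encoding a graph by sparse vectors. Converse results are much rarer. Raghavendra, Steurer and Tulsiani [16] prove the hypothesis equivalent to the hardness of unique games on graphs whose small sets expand. We know of no earlier converse for a data-fitting problem.

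Our graphs are built from the random process that physicists call a quantum trajectory. The use of martingales to study it goes back at least to Maassen and Kümmerer [12]. We also use a matrix inequality of Araki and Yamagami [2], and the subexponential algorithm of Arora, Barak and Steurer [3].

## 3 Problem definition

Let $X$ be a rational $n\times d$ matrix with rows $x_1,\dots,x_n$, and put $H=X^TX$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the semidefinite order. All projections are orthogonal.

For an interval $I$ of positions, let $\mu_I$ be the mean of its rows. Let $L_I$ project $\mathbb R^n$ onto the vectors that are supported on $I$ and sum to zero. Put
$$C_I=X^TL_IX,\qquad c(I)=\operatorname{tr}C_I=\sum_{i\in I}\|x_i-\mu_I\|^2 .$$
We extend such notation additively to families of disjoint intervals. If all members of such a family $\mathcal F$ lie in $I$, then $L_{\mathcal F}\preceq L_I$.

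We describe a basis of size $m<d$ by the projection $R$, of rank $d-m$, onto the directions it discards. With the best coefficients, a segmentation $\mathcal S$ has reconstruction error
$$E(\mathcal S,R)=\operatorname{tr}(HR)+c(\mathcal S)-\operatorname{tr}(C_{\mathcal S}R).\tag{3.1}$$

**Problem 1** ([7]). *Given $X$, $k$ and $m$, minimize $E(\mathcal S,R)$ over segmentations with at most $k$ segments and projections of rank $d-m$.*

Denote the optimum by $E^*(k,m)$. Let $E(k)$ be the least $c(\mathcal S)$ with at most $k$ segments, and let $E_0$ be the least $\operatorname{tr}(HR)$. Since $0\preceq C_{\mathcal S}\preceq H$,
$$\max\{E(k),E_0\}\le E^*(k,m)\le E(k)+E_0.\tag{3.2}$$
Seg-PCA takes an optimal segmentation and the best $R$ for it. Its error is at most $E(k)+E_0$, so it is a 2-approximation.

**Problem 2** (BS$(\varepsilon,\gamma)$, for $0\le\gamma\le1$). *Given $X,k,m$ and $B>0$, distinguish the case $E^*(k,m)\le B$ (yes) from the case $E^*(\lfloor(1+\gamma)k\rfloor,m)>(2-\varepsilon)B$ (no).*

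A regular weighted graph on $N$ vertices is a symmetric doubly stochastic matrix $W$. We write $W(T,T')$ for the sum of its entries over $T\times T'$.

**Problem 3** (SSE$(\eta)$, for $0<\eta<1/2$). *Given $W$ and $s<N$, distinguish the case that some set $T$ of size $s$ has $W(T,T)\ge(1-\eta)s$ (yes) from the case that all such sets have $W(T,T)\le\eta s$ (no).*

SSE$(\eta,\delta)$ is the restriction to $s=\delta N$. The *Small-Set Expansion Hypothesis* says that for every $\eta$ there is a $\delta>0$ for which SSE$(\eta,\delta)$ is NP-hard. Throughout, NP-hardness is under polynomial-time Turing reductions.

**Theorem 3.1.**

*(a) The value $E^*(k,m)$ can be approximated in polynomial time within some constant factor below 2 if and only if SSE$(\eta)$ is solvable in polynomial time for some $\eta>0$.*

*(b) The Small-Set Expansion Hypothesis holds if and only if for every $\varepsilon\in(0,1)$ there is a $\gamma>0$ for which BS$(\varepsilon,\gamma)$ is NP-hard.*

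*Proof.* Theorem 5.1 below gives both "only if" statements. Theorem 4.1 gives the "if" statement of (b). It also turns an algorithm for SSE$(\eta)$ into one for BS$(\varepsilon,0)$.

Run the latter with $B=(1+\varepsilon/4)\max\{E(k),E_0\}$, the case $B=0$ being trivial. If it answers yes, then $E^*\le(2-\varepsilon)B\le(2-\varepsilon/2)E^*$. If it answers no, then $E^*>B$, and so $E^*\le E(k)+E_0\le(2-\varepsilon/3)E^*$. □

## 4 The algorithm

**Theorem 4.1.** *For every $\eta\in(0,1/2)$ there are $\varepsilon,c_0>0$ and a polynomial-time algorithm with the following behavior. Given an instance of BS$(\varepsilon,\gamma)$, it either returns a solution with at most $(1+\gamma)k$ segments and error at most $(2-\varepsilon)B$, or returns a list of instances $(W,s)$ such that:*

*(i) if $E^*(k,m)\le B$, the list contains a yes-instance of SSE$(\eta)$;*

*(ii) from any set $T$ of size $s$ with $W(T,T)>\eta s$ in a listed instance, one can compute in polynomial time a solution with at most $k$ segments and error at most $(2-\varepsilon)B$.*

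*If $\gamma>0$, then for any fixed $\delta\le c_0\gamma$ with $1/\delta$ an integer, all listed instances can be given $s=\delta N$ and $N=O(n)$.*

The proof occupies Sections 4.1–4.6.

**4.1 Building blocks.** Scale $X$ so that $B=1$. Choose an integer $\tau$ large in terms of $\eta$, then $\zeta$ small in terms of $\tau$ with $1/\zeta$ an integer, and then $\sigma$ small in terms of $\zeta$. Put
$$\kappa=\sigma^4,\qquad\theta=\kappa^5,\qquad\varepsilon=\theta^2 .$$
In the error estimates, $O(\cdot)$ hides only absolute constants.

Call $R$ *fractional* if $0\preceq R\preceq\mathrm{Id}$ and $\operatorname{tr}R=d-m$. Such a matrix is a convex combination of projections of rank $d-m$, and (3.1) is affine in $R$. So weighted PCA of the segment means of $\mathcal S$ gives a true solution of error at most $E(\mathcal S,R)$.

To *try* $R$ means to minimize $E(\mathcal S,R)$ by dynamic programming over segmentations with at most $k$ segments. If the minimum is at most $2-\varepsilon$, we return the resulting solution.

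Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and put $\lambda=\lambda_{m+1}$. We use three projections, onto the eigenvectors with the following indices:

- $R_0$: all $i>m$;
- $M_0$: those $i>m$ with $\lambda_i\ge(1-\theta)\lambda$;
- $M$: those $i\le m$ with $\lambda_i\le(1+\theta)\lambda$.

Directions in $M$ can be traded for directions in $M_0$ almost for free. Call $G$ *admissible* if $0\preceq G\preceq M$ and $\lambda\operatorname{tr}G\le1/2$. Suppose that $E_0\le1$ and $\lambda\operatorname{tr}M_0\ge1/2$. Then
$$R_G=R_0+G-\frac{\operatorname{tr}G}{\operatorname{tr}M_0}M_0$$
is fractional, $R_G\succeq G$, and $\operatorname{tr}(HR_G)\le1+\theta$. Hence, for every $\mathcal S$,
$$E(\mathcal S,R_G)\le1+\theta+c(\mathcal S)-\operatorname{tr}(C_{\mathcal S}G).\tag{4.1}$$

As is usual for PCA, we describe the computations in exact arithmetic. Polynomially many bits suffice: the estimates tolerate an eigendecomposition with exponentially small backward error, and the paths below may be dropped when their mass is exponentially small.

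**4.2 Overview of the algorithm.** The first three steps try to guess the discarded subspace. We will see that their failure forces a near-optimal solution to be made of local choices, which the last step encodes in graphs. To *stop* means to return the empty list.

1. Try $R_0$. Stop if $E(k)>1$, or $E_0>1$, or $\lambda\operatorname{tr}M_0<1/2$. From here on, $E(k)$ and $E_0$ lie in $(1-\varepsilon,1]$.

2. Find the least $j$ with $E(k+j)\le E(k)-\sigma$, and an optimal segmentation $\mathcal A$ with $k+j$ segments. Call its segments *atoms*, and put $\beta=\sigma/j$. If $j\le\gamma k$, return $(\mathcal A,R_0)$, whose error is at most $2-\sigma$.

3. For each atom $J$, each of its two boundaries and each direction, take the longest (possibly empty) interval $I$ extending from that boundary with $c(I)\le\kappa^{-4}c(J)$. These four intervals are the *neighborhoods* of $J$. Let $Q_0$ be the sum of $C_I$ over all atoms and all their neighborhoods. The *probes* are $Q_0$ and all $C_I$ with $c(I)\le2$. For each probe $Q$, try $R_G$ with
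$$G=\tfrac18\kappa^4\,MQM\,(MQM+\lambda\,\mathrm{Id})^{-1}.$$
This $G$ is admissible because $\operatorname{tr}Q\le4\kappa^{-4}$. Afterwards, stop if $\beta>\sigma^3$.

4. Return the graphs of Section 4.4.

A *merge* is an interval $I$ made of $h(I)+1\ge2$ atoms. Put
$$\hat L_I=L_I-\sum_{J\in\mathcal A,\ J\subseteq I}L_J,\qquad \hat C_I=X^T\hat L_IX,\qquad\hat c(I)=\operatorname{tr}\hat C_I.$$
The projection $\hat L_I$ has rank $h(I)$. Performing the merge saves $h(I)$ segments at *cost* $\hat c(I)$. We call $\hat c(I)/(\beta h(I))$ its *rate*.

By the choice of $\mathcal A$, disjoint merges that save at least $j$ segments cost at least $\sigma$. Suppose that $\beta\le\sigma^3$, and let $\mathcal F$ consist of disjoint merges, each with $h(I)\le1/\sigma$. Its members of rate below $1-\sigma$ save fewer than $j$ segments. Otherwise a minimal subfamily saving at least $j$ would cost less than $(1-\sigma)(\sigma+\sigma^2)<\sigma$. Therefore
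$$\hat c(\mathcal F)\ge(1-\sigma)\big(\beta h(\mathcal F)-\sigma\big).\tag{4.2}$$

**4.3 The structure of a hard sequence.** In this subsection we assume that $E^*(k,m)\le1$ and that no solution is returned. Fix an optimal solution $(\mathcal S^*,R)$ and put $Z=XR$. By (3.2) and the failure of $R_0$, the numbers $E(k)$, $E_0$ and $\|Z\|^2$ lie in $(1-\varepsilon,1]$. Also $\lambda\operatorname{tr}(MR)\le\|Z\|^2\le1$.

**Lemma 4.1.**

*(a) If $\mathcal S$ has at most $k$ segments and $E(\mathcal S,R)\le1+t$, then $\|L_{\mathcal S}X-Z\|^2\le2(t+\varepsilon)$.*

*(b) The quantities $\|Z-XMR\|^2$, $\|Z-ZM\|^2$ and $\lambda\|MR-RM\|^2$ are $O(\theta)$, and Step 1 does not stop.*

*(c) If $L$ is a projection with $X^TLX\preceq Q$ for a probe $Q$, then $\|LZ\|^2=O(\kappa)$.*

*Proof.* (a) With $L=L_{\mathcal S}$,
$$E(\mathcal S,R)=\|Z\|^2+\|LX(\mathrm{Id}-R)\|^2=\|LX\|^2+\|(\mathrm{Id}-L)Z\|^2 .$$
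In both sums the first term is at least $1-\varepsilon$. The two second terms add up to $\|LX-Z\|^2$.

(b) Let $r_i$ be the diagonal entries of $R$ in the eigenbasis of $H$. The failure of $R_0$ gives $\|L_{\mathcal S^*}XR_0\|^2\le\varepsilon$. So $\|ZR_0\|=O(\theta)$ by (a), and
$$\sum_{i>m}\lambda_ir_i=\langle XR_0,ZR_0\rangle=O(\theta).$$
Since $\sum_i r_i=d-m$, we also have
$$\sum_{i\le m}(\lambda_i-\lambda)r_i+\sum_{i>m}(\lambda-\lambda_i)(1-r_i)=\|Z\|^2-E_0\le\theta^2 .$$
Thus the indices with $\lambda_i>(1+\theta)\lambda$ have $\sum\lambda_ir_i\le2\theta$. It follows that
$$\|Z-XMR\|^2=\sum_{i\notin M}\lambda_ir_i=O(\theta).$$
The indices with $\lambda_i<(1-\theta)\lambda$ have $\sum\lambda_i(1-r_i)\le\theta$, and hence $\sum\lambda_i=O(\theta)$. So $\lambda\operatorname{tr}M_0\ge E_0-O(\theta)>1/2$, and Step 1 does not stop.

Next,
$$\lambda\|MR(\mathrm{Id}-M)\|^2\le\sum_{i\notin M}\lambda r_i(1-r_i)\le\sum_{i\notin M}\big(\lambda_ir_i+(\lambda-\lambda_i)_+(1-r_i)\big)=O(\theta).$$
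This bounds the commutator. As $MHM\preceq2\lambda M$, it also bounds $\|XMR(\mathrm{Id}-M)\|^2$, and hence $\|Z-ZM\|^2$.

(c) Put $Y=MX^TL/\sqrt\lambda$, so that $YY^T\preceq2\,\mathrm{Id}$. The function $t/(t+\lambda)$ is operator monotone. So the matrix $G$ built from $Q$ satisfies $G\succeq\kappa^4YY^T/24$.

Since $R_G$ failed, (4.1) gives $\operatorname{tr}(C_{\mathcal S^*}G)\le\theta+\varepsilon$. Hence $\|L_{\mathcal S^*}XY\|^2=O(\kappa)$, and by (a) and (b), $\|XMRY\|^2=O(\kappa)$. Finally,
$$\|XMRY\|^2\ge\lambda\|MRY\|^2=\|LXMRM\|^2,$$
and $\|XMRM-Z\|^2=O(\theta)$ by (b). □

**Lemma 4.2.** *Step 3 does not stop. There is a family $\mathcal T_1$ of disjoint merges, with rates in $[1-\sigma,1+\sigma]$, such that $\|\hat L_{\mathcal T_1}X-Z\|^2=O(\sigma)$.*

*Proof.* Call an end of a segment *loose* if it lies strictly inside an atom. Let $\omega_I$ be 1 plus $\kappa$ times the number of loose ends of $I$. Choose a segmentation $\mathcal S$ with at most $k$ segments, and levels $y_I\in\ker R$, to minimize
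$$\sum_{I\in\mathcal S}\omega_I\sum_{i\in I}\|x_i-y_I\|^2 .$$
Then $E(\mathcal S,R)\le1+2\kappa$, so $\|L_{\mathcal S}X-Z\|^2=O(\kappa)$. By Lemma 4.1(c), for any projection $L$ and probe $Q$,
$$L\preceq L_{\mathcal S}\ \text{ and }\ X^TLX\preceq Q\quad\Longrightarrow\quad\|LX\|^2=O(\kappa).\tag{4.3}$$
In particular, each $I\in\mathcal S$ has $c(I)=O(\kappa)$. Since $C_{\mathcal A}\preceq Q_0$, we also have $\|L_{\mathcal A}Z\|^2=O(\kappa)$.

*A loose end needs a costly atom.* Suppose that $I\in\mathcal S$ has an end inside the atom $J$. Then so does every segment meeting $J$. Let $\Phi\ge c(I)$ be the weighted cost of these segments. Give all of $J$ to the one among them, say $I_1$, that minimizes $\omega_{I_1}\|\mu_J-y_{I_1}\|^2$.

If the rows of $J$ all equalled $\mu_J$, this would not increase the cost at the old weights. By the triangle inequality, used twice, the new cost at the old weights is therefore at most $(\sqrt\Phi+2\sqrt{2c(J)})^2$. Each surviving segment has lost a loose end. So minimality gives
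$$\Phi\le(1-\kappa/2)\big(\sqrt\Phi+2\sqrt{2c(J)}\big)^2 ,$$
and $c(I)=O(\kappa^{-2})c(J)$.

*Segments with a loose end cost $O(\kappa)$ in total.* For each such $I$ fix an atom $J$ as above. We choose an interval $I'\subseteq I$ inside a neighborhood of $J$, in one of three ways.

- If $I\subseteq J$, take $I'=I$.
- Otherwise, if $|I\cap J|\ge\kappa\min\{|I|,|J|\}$, again take $I'=I$. Here $|I\cap J|\,\|\mu_I-\mu_J\|^2\le2c(I)+2c(J)$. Centering at the mean of the longer interval gives $c(I\cup J)=O(\kappa^{-1})(c(I)+c(J))\le\kappa^{-4}c(J)$.
- In the remaining case take $I'=I\setminus J$. It extends from a boundary of $J$, and $c(I')\le c(I)$.

The intervals $I'$ are disjoint, so $\sum C_{I'}\preceq Q_0$, and (4.3) gives $\sum c(I')=O(\kappa)$.

In the third case the residuals $x_i-\mu_I$ sum to zero and $|I\cap J|\le|I'|$. Hence
$$c(I)\le c(I')+2\sum_{i\in I\cap J}\|x_i-\mu_I\|^2 .$$
These residuals are rows of $L_{\mathcal S}X$. That matrix is within $O(\sqrt\kappa)$ of $(\mathrm{Id}-L_{\mathcal A})Z$, which is constant on atoms and has norm at most 1. The pieces $I\cap J$ of the third case cover at most a $2\kappa$ fraction of each atom. So they too contribute $O(\kappa)$.

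Let $\mathcal T_0$ consist of the segments of $\mathcal S$ that are merges. By (4.3), the atoms contained in segments of $\mathcal S$ have $\sum c(J)=O(\kappa)$. Thus $\|\hat L_{\mathcal T_0}X-Z\|^2=O(\kappa)$.

*Almost all rates are close to 1.* Each member of $\mathcal T_0$ costs $O(\sigma^4)$. Suppose that those of rate below $1-\sigma$ cost more than $\sigma$ in total. Then a subfamily of them has cost in $[(1-\sigma)\sigma,\sigma)$. It saves more than $j$ segments, which is impossible.

Suppose that those of rate above $1+\sigma$ cost more than $2\sigma$. Then a subfamily of them has cost in $[\sigma+\sigma^2/2,\ \sigma+\sigma^2]$, and it saves fewer than $j$ segments. Cut its members into atoms. This turns $\mathcal S$ into a segmentation with fewer than $k+j$ segments and error at most $1+2\kappa-\sigma-\sigma^2/2<E(k)-\sigma$, contradicting the choice of $j$.

Removing both kinds of merges gives $\mathcal T_1$. It is nonempty, so $\beta=O(\kappa)$, and Step 3 does not stop. □

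A *grid* groups the atoms into *blocks* of $\ell$ consecutive atoms, the first and last block possibly shorter. We use the lengths $\ell=\zeta^{2-4i}$ for $1\le i\le1/\zeta$, each with all $\ell$ offsets. We may assume $\ell\le1/\sigma$.

A *good merge* is a merge inside a block, of rate at most $1+\sigma$. A *good block* is a block that is itself a merge of rate at most $1+\zeta$.

**Lemma 4.3.** *For some grid there is a family $\mathcal T$ of disjoint good merges and good blocks with $\|\hat L_{\mathcal T}X-Z\|^2=O(\zeta)$ and $0.9\le\beta h(\mathcal T)\le2$.*

*Proof.* The ranges $(\zeta^2\ell,\ \ell/\zeta^2]$ are disjoint. Choose $\ell$ so that the members of $\mathcal T_1$ with $h(I)$ in its range cost $O(\zeta)$, and discard them. A random offset cuts a member with $h(I)\le\zeta^2\ell$ with probability at most $\zeta^2$. Choose an offset for which these cut members cost $O(\zeta^2)$, and discard them too. The other short members are good merges.

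Let $\mathcal L$ be the members with $h(I)>\ell/\zeta^2$, and let $\mathcal V$ be the full blocks inside them. Then $h(\mathcal V)\ge(1-3\zeta^2)h(\mathcal L)$, so
$$\hat c(\mathcal V)\le\hat c(\mathcal L)\le\beta h(\mathcal V)+O(\zeta^2).$$
Split $\mathcal V$ into the good blocks $\mathcal V'$ and the rest $\mathcal V''$. By (4.2), $\hat c(\mathcal V')\ge\beta h(\mathcal V')-O(\sigma)$. So $\zeta\beta h(\mathcal V'')=O(\zeta^2)$, and $\hat c(\mathcal V')\ge\hat c(\mathcal L)-O(\zeta)$.

Replace $\mathcal L$ by $\mathcal V'$ to obtain $\mathcal T$. Then $\hat L_{\mathcal T}\preceq\hat L_{\mathcal T_1}$ and the cost has fallen by $O(\zeta)$, which gives the first claim. The second follows from $\hat c(\mathcal T)/(1+\zeta)\le\beta h(\mathcal T)\le\beta h(\mathcal T_1)$. □

**4.4 The graphs.** Merges cannot serve directly as vertices. A merge outside $\mathcal T$ may overlap one inside it, and then it lies on neither side of the cut we want. We instead follow vectors of $\mathbb R^d$ as they pass from block to block. Fix a grid, and for each block $v$ put
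$$U=\frac{XM}{\sqrt{(1+\theta)\lambda}},\qquad U_v=\hat L_vU,\qquad K_v=(U_v^TU_v)^{1/2}.$$
A block with one atom has $\hat L_v=0$. We have $\sum_vK_v^2\preceq M$.

*Paths.* For a pair $P$ of adjacent atoms write $\hat L_P=pp^T$, and put $\psi_P=\sqrt{\lambda/2}\,U^Tp$. A *path of length* $t$, for $0\le t\le\tau$, is a tuple $w=(P,v_1,\dots,v_t)$ in which the $v_i$ are blocks. It has a vector and a *mass*,
$$\psi_w=K_{v_t}\cdots K_{v_1}\psi_P,\qquad\pi_w=\|\psi_w\|^2 .$$
We ignore paths of mass zero. The *children* $wv$ of $w$ have total mass at most $\pi_w$. The pairs form two families of disjoint intervals, so $\sum_P\hat L_P\preceq2\,\mathrm{Id}$. By induction on $t$,
$$\sum_{w\text{ of length }t}\psi_w\psi_w^T\preceq\lambda M.\tag{4.4}$$

*Nodes.* In the unit sphere of the range of each $\hat L_v$, fix a net of radius $\zeta/(4\ell)$. Its size is at most a constant $\Gamma=\Gamma(\zeta)$. For a path $wv$ put $\xi_{wv}=U_v\psi_w/\sqrt{\pi_{wv}}$, and choose a net point $\xi'$ within that radius of it.

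- If some good merge $I\subseteq v$ has $\|\hat L_I\xi'\|^2\ge\zeta/\ell$, assign the path to the *fine node* $\nu=(v,\xi')$. Fix one such merge as $I_\nu$.
- Otherwise, if $v$ is a good block, assign the path to the *coarse node* $\nu=v$, with $I_\nu=v$.
- All other paths, including those of length 0, have no node.

Put $a_\nu=\zeta/(2\ell)$ for fine nodes and $a_\nu=1$ for coarse nodes. If $wv$ is assigned to $\nu$, then
$$a_\nu\pi_{wv}\le\|\hat L_{I_\nu}U\psi_w\|^2.\tag{4.5}$$
Let $\pi_\nu$ be the mass assigned to $\nu$. Let $F(\nu',\nu)$ be the mass of the paths assigned to $\nu$ whose parent is assigned to $\nu'$.

*Vertices and weights.* Put $u=\beta/\Gamma$. Let $b_\nu=u$ for fine nodes and $b_\nu=\beta h(I_\nu)$ for coarse nodes. Give $\nu$ a set of $n_\nu=\lceil(2\pi_\nu+b_\nu)/u\rceil$ vertices. Join each vertex of $\nu$ to each vertex of $\nu'$ with weight
$$\frac{F(\nu,\nu')+F(\nu',\nu)}{u\,n_\nu n_{\nu'}} .$$
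The resulting symmetric matrix $W_0$ has row sums at most 1.

For each integer $s$ with $1\le us\le\tau^2$, add at least $4s/\eta$ isolated vertices. Let $d_i$ be 1 minus the $i$th row sum, and add $d_id_{i'}/\sum_l d_l$ to each entry $(i,i')$. This *completion* gives a doubly stochastic $W$. It adds at most $\eta|T|/4$ to the weight inside any set $T$ with $|T|\le s$. The algorithm lists $(W,s)$ for all grids and all these $s$.

There are $O(n^{\tau+1})$ paths, so the construction takes polynomial time. By (4.4) and (4.5), $\pi_\nu\le\tau\hat c(I_\nu)/a_\nu\le2\tau\ell\beta/a_\nu$. So the number of vertices of $W_0$ is at most $k+j$ times a constant depending on $\eta$. Also $j\le s\le\tau^2\Gamma j/\sigma$ and $j>\gamma k$. The last sentence of Theorem 4.1 follows by choosing the number of added vertices.

**4.5 From a non-expanding set to a segmentation.**

*Proof of Theorem 4.1(ii).* Let $z_\nu$ be the fraction of the vertices of $\nu$ that lie in $T$. Let $z_w=z_\nu$ if $w$ is assigned to $\nu$, and $z_w=0$ if $w$ has no node. With $V=us\in[1,\tau^2]$,
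$$\sum_\nu z_\nu(2\pi_\nu+b_\nu)\le V,\qquad\sum_{\nu,\nu'}z_\nu z_{\nu'}F(\nu',\nu)=\frac u2W_0(T,T)\ge\frac{\eta V}4 .$$
By the first inequality and (4.4), the matrix
$$G=\frac1{\lambda\tau^2}\sum_wz_w\psi_w\psi_w^T$$
is admissible. Call $D_\nu=\operatorname{tr}(\hat C_{I_\nu}G)$ the *discount* of $\nu$. By (4.5),
$$D_\nu\ge a_\nu\tau^{-2}\sum_{\nu'}z_{\nu'}F(\nu',\nu).$$
Hence, summing over either the fine nodes alone or the coarse nodes alone,
$$\sum z_\nu D_\nu\ge\frac{a\eta V}{8\tau^2},\qquad\sum z_\nu\beta h(I_\nu)\le\Gamma'V .$$
Here $(a,\Gamma')$ is $(\zeta/(2\ell),\ \ell\Gamma)$ in the fine case and $(1,1)$ in the coarse case.

Put $\rho=a\eta/(16\tau^2\Gamma')$. Our choice of constants ensures $\sigma\le\rho/4$. In the coarse case $\rho$ does not depend on $\zeta$, so there we also have $\zeta\le\rho/2$.

The nodes of the chosen type with $D_\nu\ge\rho\beta h(I_\nu)$ have total discount at least $\rho\Gamma'$. Among them keep, in each block, one with the largest discount. This leaves disjoint merges with total discount at least $\rho$, each satisfying
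$$\hat c(I_\nu)-D_\nu\le(1-\rho/2)\,\beta h(I_\nu).$$
Since $D_\nu\le\hat c(I_\nu)\le2\beta h(I_\nu)$, they save at least $\rho/(2\beta)\ge j$ segments.

Apply to $\mathcal A$ a subfamily that saves between $j$ and $j+\ell$ segments. The result $\mathcal S$ has at most $k$ segments. By (4.1) and $\beta\ell\le\sigma^2$,
$$E(\mathcal S,R_G)\le1+\theta+(1-\sigma)+(1-\rho/2)(\sigma+\sigma^2)\le2+\theta-\sigma^2\le2-\varepsilon.\qquad\square$$

**4.6 From a segmentation to a non-expanding set.** Along a path, the fraction of the mass that lies in the discarded subspace is nearly a martingale. A bounded martingale changes little in most steps, so one of its level sets is rarely entered.

*Proof of Theorem 4.1(i).* Take the grid and the family $\mathcal T$ of Lemma 4.3, and put $L=\hat L_{\mathcal T}$. By Lemma 4.1(b), the matrices $LX$, $LXM$, $LXMR$ and $XMR$ are all within $O(\sqrt\zeta)$ of $Z$.

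*Approximate commutation.* The projection $L$ commutes with every $\hat L_v$. Therefore
$$\lambda\sum_v\|LU_v-U_vR\|^2\le\lambda\|LU-UR\|^2=O(\zeta).\tag{4.6}$$
The Araki–Yamagami inequality [2] states that matrices $A,A'$ of equal size satisfy
$$\big\|(A^TA)^{1/2}-(A'^TA')^{1/2}\big\|\le\sqrt2\,\|A-A'\| .$$
Take $A=U_v$ and $A'=(\mathrm{Id}-2L)U_v(\mathrm{Id}-2R)$. This gives $\|RK_v-K_vR\|\le\sqrt2\,\|LU_v-U_vR\|$, and so
$$\lambda\sum_v\|RK_v-K_vR\|^2=O(\zeta).\tag{4.7}$$

*The martingale.* Consecutive members of the list
$$\sum_vK_vRK_v,\qquad R\Big(\sum_vK_v^2\Big)R,\qquad RMR,\qquad MRM$$
differ by $O(\sqrt\zeta)/\lambda$ in trace norm. For the first and last differences, use
$$\|A^TA-A'^TA'\|_1\le\|A-A'\|\,(\|A\|+\|A'\|)$$
together with $\lambda\operatorname{tr}(MR)\le1$. In the first, $A$ and $A'$ stack the matrices $RK_v$ and $K_vR$, and (4.7) applies. In the last they are $MR$ and $RM$, and Lemma 4.1(b) applies. The middle difference is semidefinite, with trace norm at most $\operatorname{tr}(MR)-\|LUR\|^2=O(\sqrt\zeta)/\lambda$.

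Put $f_w=\|R\psi_w\|^2/\pi_w\in[0,1]$. Sum over the paths of one length $t$, with $t<\tau$ in the second sum. By (4.4),
$$\sum_w\pi_wf_w\le1,\qquad\sum_w\Big|\pi_wf_w-\sum_v\pi_{wv}f_{wv}\Big|=O(\sqrt\zeta).$$
Let $q_t=\sum_w\pi_wf_w^2\le1$, again over length $t$. Expanding the square gives
$$0\le\sum_{w,v}\pi_{wv}(f_{wv}-f_w)^2\le q_{t+1}-q_t+O(\sqrt\zeta).\tag{4.8}$$
So the middle expression, summed over all $t<\tau$, is at most 2.

*The starting value.* There are $h(\mathcal T)$ pairs $P$ inside members of $\mathcal T$. They form two disjoint families, so (4.2) gives $\sum\hat c(P)\ge0.8$. For these pairs $p=Lp$. Hence
$$\hat c(P)=\|p^TLX\|^2,\qquad\psi_P^T=\frac{p^TLXM}{\sqrt{2(1+\theta)}} .$$
Since $LX$, $LXM$ and $LXMR$ are close, these pairs have $\sum\pi_P\ge0.39$ and $\sum\pi_P(1-f_P)=O(\zeta)$. Thus $q_0\ge1/3$. By (4.8), $q_t\ge0.3$ for all $t\le\tau$.

*The node nearly determines $f$.* Put $g_{wv}=\|L\xi_{wv}\|^2$. Since $\|K_vR\psi_w\|=\|U_vR\psi_w\|$,
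$$\sqrt{\pi_{wv}}\,\big|\sqrt{f_{wv}}-\sqrt{g_{wv}}\big|\le\|(RK_v-K_vR)\psi_w\|+\|(U_vR-LU_v)\psi_w\| .$$
By (4.4), (4.6) and (4.7), we get $\sum\pi_w(f_w-g_w)^2=O(\zeta)$ at each positive length. Call $w$ *exceptional* if $|f_w-g_w|>\zeta^{1/3}$. Such paths have mass $O(\zeta^{1/3})$ at each length.

Give a fine node $(v,\xi')$ the value $\|L\xi'\|^2$. Give a coarse node $v$ the value 1 if $v\in\mathcal T$, and 0 otherwise. Let $\phi_w$ be the value of the node of $w$, or 0 if it has none. We claim that $|\phi_w-g_w|\le2\zeta$ for every path ending in a block $v$.

- If the node is fine, this follows from the radius of the net.
- Otherwise, if $v\in\mathcal T$, then $v$ is a good block and $\phi_w=g_w=1$.
- In the remaining case $\phi_w=0$. The fewer than $\ell$ members of $\mathcal T$ inside $v$ are good merges. Each has $\|\hat L_I\xi'\|^2<\zeta/\ell$, so $g_w\le2\zeta$.

Thus $|\phi_w-f_w|\le2\zeta^{1/3}$ unless $w$ is exceptional.

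*Choosing a level set.* At each positive length, the paths with $\phi_w>0.1$ have mass at most 12, because $\sum\pi_wf_w\le1$. The same bound and $q_t\ge0.3$ show that those with $f_w>0.21$ have mass at least $0.09$. So those with $\phi_w>0.2$ have mass at least $0.08$.

Draw $\chi$ uniformly from $[0.1,0.2]$, and select the nodes of value above $\chi$, together with their paths. The selected mass $\Pi$ lies in $[0.08\tau,12\tau]$. An *entrance* is a selected path whose parent is not selected.

Entrances of length 1 have mass at most 12. Exceptional paths and their children have mass $O(\tau\zeta^{1/3})$. Any other path $wv$ is an entrance with probability at most $10(|f_{wv}-f_w|+4\zeta^{1/3})$, and only if $\phi_{wv}>0.1$. By Cauchy–Schwarz and (4.8), the expected mass of the entrances is at most
$$12+10\sqrt{24\tau}+O(\tau\zeta^{1/3})=O(\sqrt\tau).$$

Fix a $\chi$ that meets this bound, and let $T$ consist of all vertices of selected nodes. Then
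$$uW_0(T,T)\ge2\Pi-O(\sqrt\tau).$$
Selected fine nodes lie in blocks that contain a member of $\mathcal T$, and selected coarse nodes are members of $\mathcal T$. Therefore
$$2\Pi\le u|T|\le2\Pi+4\beta h(\mathcal T)\le2\Pi+8 .$$
For large $\tau$, the size $s=|T|$ is on the list, and $W(T,T)\ge W_0(T,T)\ge(1-\eta)s$. □

**4.7 A subexponential algorithm.** We use the theorem of Arora, Barak and Steurer [3] in the following form. For every $\alpha>0$ there is an $\eta_0\in(0,1/10)$ such that the following holds for each fixed $\delta$. Suppose that a regular weighted graph has a nonempty set of at most $\delta N$ vertices that keeps a $1-3\eta_0$ fraction of its weight. Then a nonempty set of at most $\delta N$ vertices that keeps half of its weight can be found in time $2^{O(N^\alpha)}$ times a polynomial.

**Theorem 4.2.** *For every $\alpha>0$ there is an $\varepsilon'>0$ with the following property. For every fixed $\gamma>0$, a solution with at most $(1+\gamma)k$ segments, $m$ basis vectors and error at most $(2-\varepsilon')E^*(k,m)$ can be found in time $2^{O(n^\alpha)}$ times a polynomial in the input size.*

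*Proof.* Apply Theorem 4.1 with $\eta=\eta_0/30$ and with $B$ as in the proof of Theorem 3.1. If $E^*(k,m)>B$, Seg-PCA suffices. Otherwise, unless a solution is returned, it is enough to find a set as in (ii) in the instance of Section 4.6. We run the following procedure on every listed instance.

Find a set with the algorithm of [3], delete the $W_0$-edges at its vertices, and redo the completion. Repeat until the union $Y$ of the sets found has more than $\eta_0s$ vertices. Until then, the set $T$ of Section 4.6 keeps a $1-3\eta_0$ fraction of its weight, so each call succeeds.

Each set found keeps a quarter of its weight on undeleted $W_0$-edges. So each round adds a vertex to $Y$, and at the end $W_0(Y,Y)\ge|Y|/4$ and $|Y|\le(1+\eta_0)s$. Bring $Y$ to size $s$, either by adding vertices or by repeatedly removing one of least weighted degree inside $Y$. At least a sixth of the inner weight survives, which is more than $\eta s$. □

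## 5 Hardness results

Both reductions use *spike sequences*. Given nonzero integer vectors $y_1,\dots,y_p$, we list them with $z\ge2(\sum_i\|y_i\|)^2$ zero rows before, between and after them.

**Lemma 5.1.** *Let $r=\lfloor(k-1)/2\rfloor\le p$. Let $E'$ be the minimum of*
$$\sum_{i=1}^p\|Ry_i\|^2+\sum_{i\in F}\|(\mathrm{Id}-R)y_i\|^2$$
*over projections $R$ of rank $d-m$ and sets $F$ of $p-r$ dropped spikes. Then $E'-1\le E^*(k,m)\le E'$.*

*Proof.* For the upper bound, isolate the $r$ kept spikes and use level zero elsewhere. For the lower bound, write
$$E(\mathcal S,R)=\|X\|^2-\sum_{I\in\mathcal S}|I|\,\|(\mathrm{Id}-R)\mu_I\|^2 .$$
Segments longer than $z/2$ contribute at most 1 to the sum in total. A shorter segment contains at most one spike $y$, and contributes at most $\|(\mathrm{Id}-R)y\|^2$. Short segments containing spikes touch neither each other nor the ends of the sequence, so there are at most $r$ of them. □

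**5.1 From graphs to sequences.**

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that SSE$(\eta)$ reduces in polynomial time to BS$(\varepsilon,0)$, and SSE$(\eta,\delta)$ reduces to BS$(\varepsilon,\varepsilon\delta/4)$.*

*Proof.* Put $q=\lceil20/\varepsilon\rceil$ and $\eta=\varepsilon/(100q^8)$. We may assume $s\ge2$. Round the entries of $W$ down to multiples of $1/D$, where $D=\lceil N/\eta\rceil$, and move the remainders to the diagonal. This gives a $D$-regular multigraph. The yes case is preserved, and in the no case $W(T,T)\le2\eta s$ whenever $|T|\le s$.

The coordinates are the pairs $(i,u)$, with $1\le i\le q$ and $u$ a vertex. For every vertex $v$, every $q$-tuple $(u_1,\dots,u_q)$ of its neighbors counted with multiplicity, and every choice of signs, create the spike
$$\sum_{i=1}^q\pm e_{(i,u_i)} .$$
Each $v$ creates $\Omega=(2D)^q$ spikes, and $H=\Omega\,\mathrm{Id}$. Set
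$$m=q(N-s),\qquad k=2(N-s)\Omega+1,\qquad B_0=qs\Omega,\qquad B=(1+\eta)B_0 .$$
Every basis has $\operatorname{tr}(HR)=B_0$.

In the yes case, discard the coordinates $(i,u)$ with $u\in T$, and drop the spikes created by $T$. The error is at most $B_0+q\Omega\eta s=B$.

In the no case, allow $(1+\gamma)k$ segments with $\gamma\le\varepsilon s/(4N)$. At least $(1-\varepsilon/4)s\Omega$ spikes are then dropped. Fix $R$, and let $Y$ be the set of vertices $u$ with $\|Re_{(i,u)}\|>1/q$ for some $i$. As $\operatorname{tr}R=qs$, we have $|Y|\le q^3s$.

A spike $y$ with at most one $u_i$ in $Y$ has $\|Ry\|\le2$. The number of other spikes is at most $\Omega q^2\|W1_Y\|^2$. The vector $W1_Y$ has entries in $[0,1]$ and sum $|Y|$. So $\|W1_Y\|^2\le W(Y',Y)$ for some set $Y'$ of size $|Y|$.

Split each of $Y$ and $Y'$ into at most $3q^3$ parts of size at most $s/2$. Any two parts lie in a set of size $s$, so $W(Y',Y)\le18q^6\eta s$. By Lemma 5.1, the error is at least
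$$B_0+(1-\varepsilon/4-18q^8\eta)(q-4)s\Omega-1\ge(2-0.68\varepsilon)B_0>(2-\varepsilon)B.\qquad\square$$

**5.2 Hardness without the hypothesis.**

**Theorem 5.2.** *With $k$ and $m$ part of the input, basis segmentation is NP-hard to approximate within some constant factor greater than 1.*

*Proof.* Maximum cut in cubic graphs is APX-hard [1]. So for some $c>0$ it is NP-hard to estimate the maximum cut $\mathrm{mc}$ of a cubic graph on $N$ vertices within $cN$.

Let $m=3N/2$ be the number of edges, and let $d=2m$. Orient the edges arbitrarily. Let $a_v,b_v\in\mathbb R^m$ be the unsigned and signed incidence vectors of the vertex $v$. Use $2N$ *light* spikes $(a_v,\pm b_v)$ and $m$ *heavy* spikes $(\Lambda e_i,0)$, where $\Lambda$ is a large integer constant. Put $k=2(m+N)+1$.

By Lemma 5.1, we must keep $m+N$ spikes so as to maximize the sum of the top $m$ eigenvalues of $\Sigma=\sum_{\text{kept}}yy^T$. All light spikes together satisfy $\sum yy^T\preceq12\,\mathrm{Id}$.

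If a heavy spike is missing, the $m$th eigenvalue is therefore at most 12. Keep that spike in place of a light one, and use it in the basis in place of the $m$th eigenvector. This gains at least $\Lambda^2-18$. So an optimal choice keeps all heavy spikes.

The upper left block of $\Sigma$ now has trace $m\Lambda^2+3N$. The upper right block is $S=\sum_vs_va_vb_v^T$ with $s_v\in\{0,\pm1\}$, and
$$\|S\|^2=9\sum_vs_v^2-2\sum_{\text{edges }uv}s_us_v .$$
This function is convex, and every sign vector is feasible. So its maximum is $6N+4\,\mathrm{mc}$.

Let $P$ be a projection of rank $m$ whose lower right block has trace $t$. Its upper right block has squared norm at most $t$. Hence
$$\operatorname{tr}(P\Sigma)-m\Lambda^2-3N\le2\|S\|\sqrt t-(\Lambda^2-12)t\le\frac{\|S\|^2}{\Lambda^2-12}.$$
For the projection onto the row space of $(\mathrm{Id},\ S/\Lambda^2)$, the left side equals $\|S\|^2/\Lambda^2+O(N/\Lambda^4)$. Since $\|X\|^2=m\Lambda^2+12N$,
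$$E^*(k,m)=9N-\frac{6N+4\,\mathrm{mc}}{\Lambda^2}+O\Big(\frac N{\Lambda^4}+1\Big).$$
For large $\Lambda$, an approximation ratio close enough to 1 therefore determines $\mathrm{mc}$ within $cN$. □

## 6 Conclusions

We have shown that improving on the factor 2 of Seg-PCA is equivalent to solving small-set expansion. Any proof that all ratios below 2 are NP-hard would also prove SSE$(\eta)$ NP-hard for every $\eta$. If it tolerated a fixed fraction of extra segments, it would prove the Small-Set Expansion Hypothesis.

The margin $\varepsilon$ in Theorem 4.1 is extremely small as a function of $\eta$, and the algorithm is not meant for practical use. It would be interesting to make this dependence polynomial. The martingale argument makes little use of the order of the sequence, so it may also apply to other problems that combine PCA with local discrete choices.
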